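\documentclass[leqno,12pt]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[hidelinks]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\me}{\mathrm{me}}
\newcommand{\dc}{d_{\mathrm{conc}}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{\indent\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\indent\sc Lemma}
\newtheorem{corollary}[theorem]{\indent\sc Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\indent\sc Definition}
\newtheorem{remark}[theorem]{\indent\sc Remark}

\begin{document}

\title[The Observable Distance is a Metric]{A Short Proof that the Observable
Distance of Geometric Data Sets is a Metric}
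\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hanika, Schneider and Stumme based their theory of intrinsic dimension on the
theorem that the observable distance is a metric on the isomorphism classes of
geometric data sets. We give a short and elementary proof of this theorem in its
full generality. Two data sets at distance zero are shown to admit dense
sequences in their closed feature sets with the same joint law, and such a law
is shown to determine a data set. The only source of compactness is the
Bolzano--Weierstrass theorem. No ultrafilters, tightness, optimal couplings or
disintegrations are needed. The antisymmetry of the feature order, which was an
ingredient of the original proof, becomes a corollary.
\end{abstract}

\maketitle

\section*{Introduction}

A learning procedure sees its data through a chosen family of real-valued
functions, and the curse of dimensionality appears when these functions are
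nearly constant on most of the data. To quantify this effect, Hanika, Schneider
and Stumme~\cite{HSS}, following a suggestion of Pestov, introduced
\emph{geometric data sets}: metric measure spaces whose metric is generated by a
distinguished set of \emph{features}. They extended Gromov's \emph{observable
distance}~\cite[Chapter~3$\frac12$.H]{Gromov} to these objects. Their main
theorem~\cite[Theorem~3.10]{HSS} says that the result is a metric on isomorphism
classes. The difficult part is \emph{separation}, that is, finding an
isomorphism between two data sets at distance zero.

The proof in~\cite{HSS} builds this isomorphism point by point. It uses compact
sets of large measure, the Borel--Cantelli lemma and limits along an ultrafilter
to show that each data set dominates the other in the \emph{feature order}. It
then invokes the antisymmetry of that order, which in turn rests on a rigidity
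lemma for metric measure spaces. For metric measure spaces, where every
$1$-Lipschitz function is a feature, Nakajima~\cite[Sections~5 and~7]{Nakajima}
found a shorter route, the simplest earlier one that we know. He rewrites the
distance as an infimum over couplings, proves that the cost is continuous in the
Prokhorov metric, and obtains an optimal coupling from Prokhorov's compactness
theorem. After a closedness lemma for the pulled-back function spaces, the
support of a coupling of cost zero is identified as the graph of an isometry.
Yokota~\cite[Section~4]{Yokota1} extended the existence of optimal couplings to
geometric data sets. In treating a related metric~\cite[Theorem~3.4]{Yokota2},
he matches features on the support of an optimal coupling and then appeals
to~\cite[Theorem~3.10]{HSS} for the isomorphism.

In this note we take limits of features, instead of limits of points or of
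couplings. Features are $1$-Lipschitz, so a bound at a single point already
gives a convergent subsequence. If two data sets have distance zero, this
provides any feature of either one with a partner on the other. Finding partners
for countably many features on both sides yields two maps into $\R^{\N}$ that
have the same law and are isometric for the supremum distance
(Lemma~\ref{lemma:matching}). Two such maps have the same image, and composing
one with the inverse of the other is the isomorphism
(Lemma~\ref{lemma:reconstruction}). Thus we need neither a topology on a space
of measures, nor compact subsets of the data sets, nor the attainment of the
infimum that defines the distance. Since both sides are treated at once, no
order relation enters either.

Several of the ingredients are borrowed. Describing a metric measure space by
the joint laws of finitely many Lipschitz functions is Gromov's method of
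\emph{measurements}, which, together with the antisymmetry of the Lipschitz
order, underlies the proof for metric measure spaces
in~\cite[Chapter~5]{Shioya}. Embedding a separable metric space by a sequence of
$1$-Lipschitz functions goes back to Fr\'echet. Lemma~\ref{lemma:features} is a
standard form of the Arzel\`a--Ascoli argument; compare the proof
of~\cite[Theorem~3.9]{Yokota2}. The use of completeness in
Lemma~\ref{lemma:reconstruction} parallels~\cite[Lemma~7.2]{Nakajima}, and
partners for two countable dense sets of features are chosen, over an optimal
coupling, in the construction of geodesics in~\cite[Theorem~3.7]{Yokota2}. For
the triangle inequality we claim no new idea. We keep the partition
from~\cite[Lemma~3.6]{HSS} and replace the isomorphism theorem for measure
spaces by the explicit, countable case of the gluing construction of optimal
transport, in the spirit of Cl\'ement and Desch~\cite{CD}.

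Section~\ref{sec:definitions} contains the definitions and the textbook facts
that we use. Section~\ref{sec:triangle} deals with convergence of features and
with the triangle inequality. In Section~\ref{sec:separation} we prove
separation and arrive at the theorem (Theorem~\ref{theorem:metric}). We apply it
to the feature order in Section~\ref{sec:order} and close with
Section~\ref{sec:conclusion}.

\section{Geometric Data Sets and Observable Distance}\label{sec:definitions}

The definitions in this section are those of~\cite[Section~3]{HSS}. We write
$\N = \{1,2,\ldots\}$. For any set $X$, the space $\R^{X}$ carries the topology
of pointwise convergence, and $\overline{F}$ denotes the closure of
$F \subseteq \R^{X}$. For non-empty $F$, put
\[
  d_{F}(x,x') \defeq \sup\nolimits_{f \in F} |f(x)-f(x')| \qquad (x,x' \in X).
\]
As $f \mapsto |f(x)-f(x')|$ is continuous, we have $d_{F} = d_{\overline{F}}$.
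For a map $\phi$ into $X$, let $F \circ \phi \defeq \{ f \circ \phi \mid f \in F\}$.

\begin{definition}[geometric data set]\label{definition:data}
A triple $\sD = (X,F,\mu)$ with $\emptyset \ne F \subseteq \R^{X}$ is a
\emph{geometric data set} if $d_{F}$ is a finite, complete and separable metric
on $X$, and $\mu$ is a Borel probability measure on $(X,d_{F})$ that is positive
on all non-empty open sets. The members of $F$ are its \emph{features}. It is
\emph{isomorphic} to a geometric data set $\sE = (Y,G,\nu)$, in symbols
$\sD \cong \sE$, if some bijection $\sigma \colon X \to Y$ satisfies
$\overline{G} \circ \sigma = \overline{F}$ and $\sigma_{\ast}\mu = \nu$.
\end{definition}

The first condition on $\sigma$ makes it an isometry, so the push-forward
$\sigma_{\ast}\mu$ is defined. From now on, $\sD = (X,F,\mu)$ and
$\sE = (Y,G,\nu)$ always denote geometric data sets.

For measurable real functions $f,f'$ on a probability space with measure $\mu$,
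let
\[
  \me_{\mu}(f,f') \defeq
  \inf \{ \epsilon \geq 0 \mid \mu(|f-f'| > \epsilon) \leq \epsilon \}.
\]
This is the Ky Fan pseudo-metric. It is bounded by $1$, describes convergence in
measure, and does not change when both functions are composed with the same
measure-preserving map. Let $\lambda$ be Lebesgue measure on $I \defeq [0,1)$.
On non-empty sets of Borel functions $I \to \R$ we have the Hausdorff
pseudo-metric
\[
  H(A,B) \defeq \max \Bigl\{ \sup_{u \in A} \inf_{v \in B} \me_{\lambda}(u,v),\
  \sup_{v \in B} \inf_{u \in A} \me_{\lambda}(u,v) \Bigr\}.
\]
A \emph{parametrization} of a Borel probability measure $\mu$ on a Polish space
$X$ is a Borel map $\phi \colon I \to X$ with $\phi_{\ast}\lambda = \mu$.

\begin{definition}[observable distance]
We set
\[
  \dc(\sD,\sE) \defeq \inf\nolimits_{\phi,\psi} H(F \circ \phi, G \circ \psi),
\]
where $\phi$ and $\psi$ range over the parametrizations of $\mu$ and $\nu$,
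respectively.
\end{definition}

Besides elementary properties of convergence in measure, we use two standard
facts. The first is already presupposed by the definition of $\dc$.
\begin{enumerate}
\item[(P)] Every Borel probability measure on a Polish space has a
  parametrization \cite[Lemma~4.2]{Shioya}.
\item[(U)] A Borel probability measure on $\R^{k}$ is determined by the
  integrals of bounded uniformly continuous functions, and one on $\R^{\N}$ is
  determined by its projections to the first $k$ coordinates, $k \in \N$
  \cite[Section~1]{Billingsley}.
\end{enumerate}

\begin{remark}
The condition $F \neq \emptyset$ is tacit in~\cite{HSS}, where $\dc$ is stated
to take values in $[0,1]$. Dropping it adds just one isomorphism class, a point
without features. Its distance is $0$ from itself and $\infty$ from every other
class, so the metric axioms involving it hold trivially once the value $\infty$
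is allowed.
\end{remark}

\section{Convergence of Features and the Triangle Inequality}\label{sec:triangle}

Our first lemma contains all the compactness that will be needed.

\begin{lemma}\label{lemma:features}
Let $(X,F,\mu)$ be a geometric data set.
\begin{enumerate}
\item Every subspace of $\overline{F}$ is separable and metrizable. If
  $f_{n} \to f$ in $\overline{F}$, then $\me_{\mu}(f_{n},f) \to 0$.
\item Let $f_{n} \in \overline{F}$ $(n \in \N)$ and $r \geq 0$. If
  $\mu(|f_{n}| \leq r) \geq \frac12$ for all large $n$, then a subsequence of
  $(f_{n})$ converges in $\overline{F}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D \subseteq X$ be countable and dense. For $f,f' \in \overline{F}$,
$x \in X$ and $z \in D$,
\[
  |f(x)-f'(x)| \leq |f(z)-f'(z)| + 2d_{F}(x,z).
\]
So restriction to $D$ embeds $\overline{F}$ topologically into the separable
metrizable space $\R^{D}$, and a sequence in $\overline{F}$ that converges on
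$D$ converges on all of $X$. As pointwise convergence of a sequence implies
convergence in measure, (1) follows.

For (2), fix a ball of measure greater than $\frac12$, with center $x_{0}$ and
radius $s$. For large $n$ it meets $\{ |f_{n}| \leq r \}$, so that
$|f_{n}(x)| \leq r+s+d_{F}(x_{0},x)$ for all $x \in X$. The
Bolzano--Weierstrass theorem and the diagonal argument give a subsequence that
converges on $D$, hence on $X$.
\end{proof}

By (1), the set $F$ is $\me_{\mu}$-dense in $\overline{F}$. Therefore, for all
parametrizations $\phi$ of $\mu$ and $\psi$ of $\nu$,
\begin{equation}\label{eq:closure}
  H(F \circ \phi, G \circ \psi)
  = H(\overline{F} \circ \phi, \overline{G} \circ \psi).
\end{equation}

\begin{lemma}\label{lemma:triangle}
Any geometric data sets $\sD$, $\sE$ and $\sD' = (X',F',\mu')$ satisfy
\[
  \dc(\sD,\sD') \leq \dc(\sD,\sE) + \dc(\sE,\sD').
\]
\end{lemma}

\begin{proof}
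Let $\phi,\psi,\psi',\phi'$ be parametrizations of $\mu,\nu,\nu,\mu'$,
respectively, and let $\epsilon > 0$. Split the separable space $Y$ into
countably many Borel sets $B_{k}$ of diameter at most $\epsilon$, and discard
those of measure zero. With $\lambda|_{A} \defeq \lambda(A \cap {\cdot}\,)$, the
measure
\[
  \rho \defeq \sum\nolimits_{k} \frac{1}{\nu(B_{k})} \,
  \lambda|_{\psi^{-1}(B_{k})} \otimes \lambda|_{\psi'^{-1}(B_{k})}
\]
on the Polish space $I \times I$ has both marginals equal to $\lambda$. By (P)
it has a parametrization $(a,b) \colon I \to I \times I$. Then $a$ and $b$
preserve $\lambda$, and for almost every $t$ the points $\psi(a(t))$ and
$\psi'(b(t))$ lie in a common $B_{k}$. Hence
$\me_{\lambda}(g \circ \psi \circ a, g \circ \psi' \circ b) \leq \epsilon$ for
all $g \in G$, and the triangle inequality for $H$ gives
\begin{align*}
  \dc(\sD,\sD') &\leq H(F \circ \phi \circ a, F' \circ \phi' \circ b) \\
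  &\leq H(F \circ \phi, G \circ \psi) + \epsilon
    + H(G \circ \psi', F' \circ \phi').
\end{align*}
Now take the infimum over $\phi,\psi,\psi',\phi'$ and $\epsilon$.
\end{proof}

\section{Enumerations, Joint Laws, and Separation}\label{sec:separation}

We pass from distance zero to an isomorphism by way of the following notion.

\begin{definition}[enumeration]
An \emph{enumeration} of $\sD$ is a sequence $\ff = (f_{i})_{i \in \N}$ whose
terms form a dense subset of $\overline{F}$; repetitions are allowed. We regard
it as the continuous map $\ff \colon X \to \R^{\N}$,
$x \mapsto (f_{i}(x))_{i \in \N}$, and call $\ff_{\ast}\mu$ its \emph{law}.
\end{definition}

\begin{lemma}\label{lemma:matching}
If $\dc(\sD,\sE) = 0$, then $\sD$ and $\sE$ have enumerations with the same law.
\end{lemma}

\begin{proof}
Choose parametrizations $\phi_{n}$ of $\mu$ and $\psi_{n}$ of $\nu$ with
$H(F \circ \phi_{n}, G \circ \psi_{n}) \to 0$. Call $f \in \overline{F}$ and
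$g \in \overline{G}$ \emph{partners along} an infinite set $N \subseteq \N$ if
$\me_{\lambda}(f \circ \phi_{n}, g \circ \psi_{n}) \to 0$ as $n \to \infty$
in~$N$.

\textit{Claim~$(\ast)$.} Given an infinite $N \subseteq \N$, each $f \in F$ has
a partner along some infinite subset of $N$. By symmetry, so does each
$g \in G$.

\textit{Proof of~$(\ast)$.} Pick $h_{n} \in G$ with
$\delta_{n} \defeq \me_{\lambda}(f \circ \phi_{n}, h_{n} \circ \psi_{n}) \to 0$,
and pick $r$ with $\mu(|f| \leq r) \geq \frac34$. As soon as
$\delta_{n} < \frac14$, we have $\nu(|h_{n}| \leq r+1) \geq \frac12$. By
Lemma~\ref{lemma:features}, $(h_{n})$ converges to some $g \in \overline{G}$
along an infinite subset of $N$, and along this subset
\[
  \me_{\lambda}(f \circ \phi_{n}, g \circ \psi_{n})
  \leq \delta_{n} + \me_{\nu}(h_{n},g) \longrightarrow 0 .
\]
This proves $(\ast)$.

Let $f_{1},f_{3},f_{5},\ldots$ be a dense sequence in $F$ and
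$g_{2},g_{4},g_{6},\ldots$ one in $G$. Applying $(\ast)$ to
$f_{1},g_{2},f_{3},\ldots$ in turn, we obtain the missing terms
$g_{1},f_{2},g_{3},\ldots$ of two enumerations $\ff$ and $\bg$, and infinite
sets $N_{1} \supseteq N_{2} \supseteq \cdots$ such that $f_{i}$ and $g_{i}$ are
partners along $N_{i}$. Let $u \colon \R^{\N} \to \R$ be a bounded uniformly
continuous function of the first $k$ coordinates. For every $n$,
\[
  \int u \circ \ff \, \mathrm{d}\mu - \int u \circ \bg \, \mathrm{d}\nu
  = \int ( u \circ \ff \circ \phi_{n} - u \circ \bg \circ \psi_{n} )
    \, \mathrm{d}\lambda .
\]
The integrands on the right are uniformly bounded. They tend to $0$ in measure
along $N_{k}$, because $f_{i}$ and $g_{i}$ are partners along $N_{k}$ for all
$i \leq k$. The left side does not depend on $n$, so it vanishes. By (U),
$\ff_{\ast}\mu = \bg_{\ast}\nu$.
\end{proof}

It remains to recover a data set from the law of an enumeration.

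\begin{lemma}\label{lemma:reconstruction}
If $\sD$ and $\sE$ have enumerations $\ff$ and $\bg$ with the same law, then
$\sD \cong \sE$.
\end{lemma}

\begin{proof}
Since enumerations are dense, all $x,x' \in X$ and $y,y' \in Y$ satisfy
\begin{equation}\label{eq:isometry}
  \Vert \ff(x)-\ff(x') \Vert_{\infty} = d_{F}(x,x'), \qquad
  \Vert \bg(y)-\bg(y') \Vert_{\infty} = d_{G}(y,y').
\end{equation}
Thus the closed ball of radius $r > 0$ about $x \in X$ is the preimage under
$\ff$ of the closed set $Q(x,r) \defeq \prod_{i} [f_{i}(x)-r, f_{i}(x)+r]$, and
likewise for balls in $Y$. Balls have positive measure and the laws agree, so
$Q(x,r)$ meets $\bg(Y)$. Choose $y_{n} \in Y$ with
$\bg(y_{n}) \in Q(x,\frac1n)$. By~\eqref{eq:isometry} the sequence $(y_{n})$ is
Cauchy, and its limit $y$ satisfies $\bg(y) = \ff(x)$. Hence
$\ff(X) \subseteq \bg(Y)$, and by symmetry $\ff(X) = \bg(Y)$.

By~\eqref{eq:isometry}, $\sigma \defeq \bg^{-1} \circ \ff \colon X \to Y$ is a
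well-defined isometric bijection. Composition with $\sigma$ is a homeomorphism
$\R^{Y} \to \R^{X}$ that sends each $g_{i}$ to $f_{i}$, so
$\overline{G} \circ \sigma = \overline{F}$. Finally,
$\bg_{\ast}\sigma_{\ast}\mu = \ff_{\ast}\mu = \bg_{\ast}\nu$ says that
$\sigma_{\ast}\mu$ and $\nu$ agree on the sets $\bg^{-1}(A)$ with
$A \subseteq \R^{\N}$ Borel. These sets form a $\sigma$-algebra that contains
all closed balls and hence, $Y$ being separable, all Borel sets. So
$\sigma_{\ast}\mu = \nu$.
\end{proof}

Combining the lemmas gives the theorem of Hanika, Schneider and Stumme.

\begin{theorem}[{\cite[Theorem~3.10]{HSS}}]\label{theorem:metric}
The observable distance induces a metric on the set of isomorphism classes of
geometric data sets.
\end{theorem}

\begin{proof}
The function $\dc$ is symmetric, has values in $[0,1]$, and satisfies the
triangle inequality by Lemma~\ref{lemma:triangle}. If $\sigma$ is an isomorphism
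from $\sD$ to $\sE$ and $\phi$ parametrizes $\mu$, then
$\psi \defeq \sigma \circ \phi$ parametrizes $\nu$ and
$\overline{G} \circ \psi = \overline{F} \circ \phi$, so $\dc(\sD,\sE) = 0$
by~\eqref{eq:closure}. In view of the triangle inequality, $\dc$ therefore
depends only on isomorphism classes. Conversely, $\dc(\sD,\sE) = 0$ implies
$\sD \cong \sE$ by Lemmas~\ref{lemma:matching} and~\ref{lemma:reconstruction}.
\end{proof}

\section{Application to the Feature Order}\label{sec:order}

The proof of Theorem~\ref{theorem:metric} is complete. We add that the
order-theoretic result on which the original proof relies can now be deduced
from the theorem. As in~\cite[Definition~3.4]{HSS}, write $\sE \preceq \sD$ if
some map $\alpha \colon X \to Y$ satisfies
$G \circ \alpha \subseteq \overline{F}$ and $\alpha_{\ast}\mu = \nu$. The first
condition makes $\alpha$ $1$-Lipschitz. It also implies
$\overline{G} \circ \alpha \subseteq \overline{F}$, because composition with
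$\alpha$ is continuous.

\begin{corollary}[cf.~{\cite[Proposition~3.5]{HSS}}]
If $\sE \preceq \sD$ and $\sD \preceq \sE$, then $\sD \cong \sE$.
\end{corollary}

\begin{proof}
Let $\alpha \colon X \to Y$ and $\beta \colon Y \to X$ witness the two
relations. Then $\theta \defeq \beta \circ \alpha$ preserves $\mu$. For
$f \in \overline{F}$, the functions $f \circ \theta^{k}$ $(k \in \N)$ lie in
$\overline{G} \circ \alpha \subseteq \overline{F}$ and all have the same
distribution. By Lemma~\ref{lemma:features}, some subsequence
$(f \circ \theta^{k_{j}})_{j}$ converges in measure, whence
\[
  \me_{\mu}\bigl(f, f \circ \theta^{k_{j+1}-k_{j}}\bigr)
  = \me_{\mu}\bigl(f \circ \theta^{k_{j}}, f \circ \theta^{k_{j+1}}\bigr)
  \longrightarrow 0 .
\]
So $\overline{G} \circ \alpha$ is an $\me_{\mu}$-dense subset of $\overline{F}$.
Taking any parametrization $\phi$ of $\mu$ and $\psi \defeq \alpha \circ \phi$
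in~\eqref{eq:closure}, we get $\dc(\sD,\sE) = 0$, and
Theorem~\ref{theorem:metric} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Separation for the observable distance comes down to two observations: at
distance zero the features can be matched one at a time, and the joint law of a
dense sequence of them determines the data set. Along the way we have shown that
two geometric data sets are isomorphic exactly when they have enumerations with
the same law. Taking all $1$-Lipschitz functions as features, one also obtains
Gromov's theorem that the observable distance is a metric on the isomorphism
classes of complete separable metric spaces with a fully supported Borel
probability measure. No part of that theorem was used above.

\end{document}
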